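\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Sn}{\hat\Sigma_n}
\newcommand{\Sp}{\hat\Sigma^{+}}
\newcommand{\sgn}{\mathrm{sign}}

\begin{document}

\title{Short Proofs for Positive Definite $\ell_1$ Penalized Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soft-thresholding under an eigenvalue constraint gives a covariance estimator that is both sparse and positive definite. Xue, Ma and Zou (2012) support it with two theorems: their alternating direction algorithm converges from every starting point, and the estimator obeys a non-asymptotic Frobenius bound under exponential or polynomial tails. We give short, self-contained proofs of both. Convergence of the iterates, multipliers included, comes from squaring the two sides of the multiplier update. The error bound comes from one Chernoff bound on pairwise differences, which serves both tail conditions and needs no estimate of sample means or of truncation bias. The original tuning parameters are covered, the mean may be arbitrary, and the constants improve slightly.
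\end{abstract}

\noindent\textbf{Keywords}: Alternating direction methods; Covariance estimation; Fej\'er monotonicity; Soft-thresholding; U-statistics.

\section{Introduction}

Thresholding is a standard way to estimate a large sparse covariance matrix \citep{bickel2008,rothman2009}, but the result may be indefinite. Let $\Sn$ be the sample covariance matrix, $\|\cdot\|_F$ the Frobenius norm, and $|\cdot|_1$ the sum of the absolute off-diagonal entries. For $\lambda,\epsilon>0$, \citet*{xue2012} proposed
\begin{equation}\label{est}
\Sp=\arg\min_{\Sigma\succeq\epsilon I}f(\Sigma),\qquad
f(\Sigma)=\|\Sigma-\Sn\|_F^2/2+\lambda|\Sigma|_1 .
\end{equation}
Their main convergence theorem says that an alternating direction method solves \eqref{est} from any starting point. Their second theorem bounds the statistical error of $\Sp$. We reprove both.

The first result belongs to a classical theory \citep{lions1979,eckstein1992}, which has two standard proofs. The Lyapunov proof \citep[Appendix A]{boyd2011}, a version of which is used by \citet{xue2012}, adds the optimality conditions of the two subproblems and rearranges them. A cross term remains, and a third inequality, comparing consecutive iterates, is needed to determine its sign. The operator proof \citep{eckstein2015,ryu2016} is the simplest that we know. It rewrites the method as Douglas--Rachford splitting, shows that two reflections are nonexpansive, applies the Krasnosel'skii--Mann theorem, and translates back. Both proofs take the existence of a multiplier as a hypothesis or from a duality theorem.

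Our proof stays in the original variables. The multiplier update can be written as
\[
\Sigma^{i+1}-\mu\Lambda^{i+1}=\Theta^{i+1}-\mu\Lambda^{i}.
\]
We center this equation at a solution and take squared norms. The thresholding step bounds the left side from below, and the projection step bounds the right side from above. This gives the whole estimate, with no third inequality, reformulation or fixed-point theorem. The multiplier is constructed in a few lines from the fact that the diagonal is not penalized.

The mechanism is still Fej\'er monotonicity, and the last step is the usual one \citep{opial1967}. The closest earlier estimates that we know are those of \citet{he2012}, who work with the same residual, and \citet[Theorem 2.1 of the arXiv version]{davis2017}, who retain the strong convexity term for Douglas--Rachford splitting. Our contribution here is the short derivation. Constructing the multiplier by smooth minimization follows the dual approach to semidefinite least squares \citep{malick2004,cui2016}.

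For the second result, \citet{xue2012} use a localization argument and four deviation bounds: one for sample means and one for products under each tail condition. Two of these need Bernstein's inequality and an estimate of truncation bias. \citet{rigollet2012} treat the unconstrained estimator briefly, but do so by quoting an oracle inequality and a tail bound. We replace localization by a one-line comparison familiar from proximal denoising \citep[see][]{oymak2016}, and the four deviation bounds by one. That bound combines the permutation argument of \citet[Section 5]{hoeffding1963} with truncation inside the exponential moment, as in \citet{fuk1971}. Pairwise differences were used to avoid mean estimation in robust covariance estimation by \citet{ke2019} and \citet{minsker2020}. These references are given for credit only; none of their results is assumed below.

\section{Alternating Direction Algorithm}

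All matrices are real, symmetric and $p\times p$, with the trace inner product. Let $(Z)_+$ be the Frobenius projection of $Z$ onto $\mathcal C=\{\Theta:\Theta\succeq\epsilon I\}$. Let $S(Z,\tau)$ keep the diagonal of $Z$ and replace each other entry $z$ by $\sgn(z)\max(|z|-\tau,0)$. \citet{xue2012} split \eqref{est} as
\begin{equation}\label{split}
\min\{f(\Sigma):\ \Sigma=\Theta,\ \Theta\in\mathcal C\}.
\end{equation}
Given $\mu>0$, $\Sigma^0$ and $\Lambda^0$, their algorithm computes, for $i=0,1,2,\ldots$,
\begin{align}
\Theta^{i+1}&=(\Sigma^i+\mu\Lambda^i)_+,\label{step1}\\
\Sigma^{i+1}&=S\bigl(\mu(\Sn-\Lambda^i)+\Theta^{i+1},\,\lambda\mu\bigr)/(1+\mu),\label{step2}\\
\Lambda^{i+1}&=\Lambda^i-(\Theta^{i+1}-\Sigma^{i+1})/\mu.\label{step3}
\end{align}

We need one elementary property of each map. Like any projection onto a closed convex set, $(\cdot)_+$ is continuous, and $(Z)_+$ is the unique point of $\mathcal C$ with
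\begin{equation}\label{proj}
\langle Z-(Z)_+,\ \Theta-(Z)_+\rangle\le0\quad\text{for all }\Theta\in\mathcal C.
\end{equation}
Write $T(Z)=S(Z,\lambda)$; this is the minimizer of $\|\Sigma-Z\|_F^2/2+\lambda|\Sigma|_1$. On each entry $T$ is nondecreasing and $1$-Lipschitz, so
\begin{equation}\label{thr}
\|T(Z)-T(Z')\|_F^2\le\langle T(Z)-T(Z'),\ Z-Z'\rangle .
\end{equation}

Recall also that $A=S(Z,\tau)$ if and only if $Z-A\in\tau\,\partial|A|_1$, and that this subdifferential depends only on the signs of the entries of $A$. Hence \eqref{step2} and \eqref{step3} give $\mu(\Sn-\Lambda^{i+1}-\Sigma^{i+1})\in\lambda\mu\,\partial|\Sigma^{i+1}|_1$, that is,
\begin{equation}\label{link}
\Sigma^{i}=T(\Sn-\Lambda^{i})\quad\text{for all }i\ge1.
\end{equation}

\section{Theoretical Properties}

\subsection{Convergence of the algorithm}

Call $(\Sigma^*,\Lambda^*)$ a \emph{KKT pair} if
\begin{equation}\label{kkt}
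\Sigma^*=T(\Sn-\Lambda^*)\in\mathcal C,\qquad
\langle\Lambda^*,\Theta-\Sigma^*\rangle\le0\quad\text{for all }\Theta\in\mathcal C.
\end{equation}
These are the Karush--Kuhn--Tucker conditions of \eqref{split}, with optimal multiplier $\Lambda^*$. The first says that $\Sigma^*$ minimizes $f+\langle\Lambda^*,\cdot\rangle$. The second then gives $f(\Theta)\ge f(\Sigma^*)$ on $\mathcal C$, so $\Sigma^*=\Sp$ by strict convexity.

\begin{lemma}\label{lem:exist}
A KKT pair exists.
\end{lemma}

\begin{theorem}\label{thm:alg}
For every $\mu>0$ and every starting point, the iterates $(\Theta^i,\Sigma^i,\Lambda^i)$ of \eqref{step1}--\eqref{step3} converge to $(\Sp,\Sp,\bar\Lambda)$, where $(\Sp,\bar\Lambda)$ is a KKT pair.
\end{theorem}

This is Theorem 1 of \citet{xue2012}. Their written proof presupposes a multiplier and ends once every limit point is shown to be optimal. The proofs in the Appendix also cover existence and the convergence of the whole sequence.

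\subsection{Statistical error of the estimator}

Let $X_i=(X_{i1},\ldots,X_{ip})^\top$, $1\le i\le n$, be independent, with a common mean and a common covariance matrix $\Sigma_0=(\sigma_{jk})$. Let $\Sn=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^\top$. Write $s$ for the number of nonzero off-diagonal entries of $\Sigma_0$, and put
\[
\sigma_{\max}=\max_j\sigma_{jj},\qquad u=(\log p/n)^{1/2}.
\]
As in the proof of \citet{xue2012}, $\Sigma_0$ is positive definite and $\epsilon$ is small enough that $\Sigma_0\in\mathcal C$. Without this, no estimator with values in $\mathcal C$ could be consistent.

\begin{theorem}\label{thm:stat}
Let $\Sigma_0\succeq\epsilon I$ and $M>0$, and consider the bound
\begin{equation}\label{bound}
\|\Sp-\Sigma_0\|_F\le3\lambda(s+p)^{1/2}.
\end{equation}
\begin{itemize}
\item[(i)] Suppose that $E\exp(\eta X_{ij}^2)\le K_1$ for some $\eta>0$ and all $i,j$, and that $\log p\le n$. Put $\kappa=K_1\exp(\eta\sigma_{\max}/2)$. If
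\[
\lambda\ge2\eta^{-1}(\kappa+M+2)\,u,
\]
then \eqref{bound} fails with probability at most $2p^{-M}$.
\item[(ii)] Suppose that $E|X_{ij}|^{4q}\le K_2$ for all $i,j$, where $q=1+\gamma+\delta$ and $\gamma,\delta>0$. If
\[
\lambda\ge\{4(K_2+1)+2(M+2)\}\,u,
\]
then \eqref{bound} fails with probability at most $2p^{-M}+K_2\,p\,(4\log p)^{q}n^{-\gamma-\delta}$. If also $p\le cn^\gamma$, it fails with probability at most
\[
Cp^{-M}+K_2\,p\,(\log n)^{2q}n^{-\gamma-\delta},
\]
where $C$ depends only on $c$, $\gamma$ and $M$.
\end{itemize}
\end{theorem}

This contains Theorem 2 of \citet{xue2012}, whose $\varepsilon$ is our $\delta$. Their two tuning parameters are
\begin{align*}
\lambda&=c_0^2u^2+\{2\kappa(\eta^{-1}+\eta\sigma_{\max}^2/4)+2\eta^{-1}(M+2)\}\,u,\\
\lambda&=8(K_2+1)(M+1)\,u^2+8(K_2+1)(M+2)\,u,
\end{align*}
for a certain constant $c_0$, and these meet our conditions in (i) and (ii) respectively. Their conclusion has $5$ in place of $3$ in \eqref{bound}, with failure probabilities $3p^{-M}$ and $O(p^{-M})+3K_2p(\log n)^{2q}n^{-\gamma-\delta}$. Their proof begins by centering the data, which can change $K_1$ and $K_2$. Pairwise differences make that step unnecessary.

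Both parts rest on the following form of Hoeffding's argument.

\begin{lemma}\label{lem:pair}
Let $G_{ab}=g(X_a,X_b)$ for a measurable function $g$, and let $\mathcal E$ be the event that $X_1,\ldots,X_n$ all lie in a given Borel set $\mathcal R$. Suppose that $v\ge0$ and
\[
E\bigl[e^{G_{ab}}\mathbf 1_{\{X_a,X_b\in\mathcal R\}}\bigr]\le e^v\quad\text{for all }a\ne b.
\]
Then, for every $x\ge0$,
\[
\Pr\Bigl(n^{-2}\sum_{a\ne b}G_{ab}>x,\ \mathcal E\Bigr)\le e^{-n(x-v)/2}.
\]
\end{lemma}

\section{Conclusions}

The projection inequality \eqref{proj} and the thresholding inequality \eqref{thr} account for the deterministic part of both theorems. Applied to the two sides of the multiplier update, they give convergence of the algorithm. Applied at the solution, they compare $\Sp$ with the true covariance matrix. The probabilistic part is one Chernoff bound, with one exponential moment to check for each tail condition.

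\section*{Appendix: Technical Proofs}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
Let $H(Y)=T(\Sn+Y)-\epsilon I$ and $h(Y)=\|H(Y)\|_F^2/2$. Entrywise differentiation gives $\nabla h=H$. Since $T$ keeps the diagonal, a bound on $h(Y)$ bounds the diagonal of $Y$, and hence all of $Y$ when $Y\succeq0$. So $h$ attains its minimum over $\{Y\succeq0\}$ at some $Y^*$, and
\[
\langle H(Y^*),Y-Y^*\rangle\ge0\quad\text{for all }Y\succeq0.
\]
Taking $Y=Y^*+ww^\top$ for $w\in\mathbb R^p$ gives $H(Y^*)\succeq0$. Taking $Y=0$ gives $\langle H(Y^*),Y^*\rangle\le0$. Put $\Lambda^*=-Y^*$ and $\Sigma^*=T(\Sn-\Lambda^*)=H(Y^*)+\epsilon I\in\mathcal C$. For $\Theta\in\mathcal C$,
\[
\langle\Lambda^*,\Theta-\Sigma^*\rangle=\langle Y^*,H(Y^*)\rangle-\langle Y^*,\Theta-\epsilon I\rangle\le0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Fix any KKT pair $(\Sp,\Lambda^*)$ and set
\[
A_i=\Sigma^i-\Sp,\quad B_i=\mu(\Lambda^i-\Lambda^*),\quad D_i=\Theta^{i+1}-\Sp,\quad V_i=\|A_i\|_F^2+\|B_i\|_F^2.
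\]
The update \eqref{step3} says that $A_{i+1}-B_{i+1}=D_i-B_i$. We claim that, for all $i\ge0$,
\begin{equation}\label{chain}
V_{i+1}+2\mu\|A_{i+1}\|_F^2\le\|A_{i+1}-B_{i+1}\|_F^2=\|D_i-B_i\|_F^2\le V_i-\|D_i-A_i\|_F^2 .
\end{equation}
Expanded, the first inequality reads $\mu\|A_{i+1}\|_F^2\le-\langle A_{i+1},B_{i+1}\rangle$. By \eqref{link} and \eqref{kkt}, this is \eqref{thr} at $\Sn-\Lambda^{i+1}$ and $\Sn-\Lambda^*$. The second reads $\langle A_i+B_i-D_i,D_i\rangle\ge0$, that is,
\[
\langle\Sigma^i+\mu\Lambda^i-\Theta^{i+1},\ \Theta^{i+1}-\Sp\rangle+\mu\langle\Lambda^*,\ \Sp-\Theta^{i+1}\rangle\ge0 .
\]
The two terms are nonnegative by \eqref{proj} and \eqref{kkt}, respectively.

By \eqref{chain}, $V_i$ is nonincreasing and $\sum_i(2\mu\|A_{i+1}\|_F^2+\|D_i-A_i\|_F^2)\le V_0$. Thus $\Sigma^i\to\Sp$, $\Theta^i\to\Sp$, and a subsequence of $\Lambda^i$ converges to some $\bar\Lambda$. Along this subsequence, \eqref{link} and \eqref{step1} give $\Sp=T(\Sn-\bar\Lambda)$ and $\Sp=(\Sp+\mu\bar\Lambda)_+$. By \eqref{proj}, $(\Sp,\bar\Lambda)$ is a KKT pair, so we may take $\Lambda^*=\bar\Lambda$ above. Then $V_i$ is nonincreasing and tends to $0$ along a subsequence. Hence $V_i\to0$ and $\Lambda^i\to\bar\Lambda$.
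\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
For $n=1$ the event is empty. For $n\ge2$ let $m=\lfloor n/2\rfloor$, so that $(n-1)/2\le m\le n/2$. For a permutation $\pi$ of $\{1,\ldots,n\}$ put $Q_\pi=\sum_{l=1}^mG_{\pi(2l-1),\pi(2l)}$. The $m$ pairs are disjoint, so independence gives $E[e^{Q_\pi}\mathbf 1_{\mathcal E}]\le e^{mv}\le e^{nv/2}$. By convexity of the exponential, the same bound holds with $Q_\pi$ replaced by its average over $\pi$,
\[
\bar Q=\frac{m}{n(n-1)}\sum_{a\ne b}G_{ab}.
\]
On the event in the lemma $\bar Q>nx/2$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
The claims are trivial for $p=1$, so let $p\ge2$; then $2u\ge1/n$. We have $\sigma_{\max}\le K_1/\eta$ in (i) and $\sigma_{\max}\le K_2+1$ in (ii). In both cases, therefore, $\lambda\ge2u\sigma_{\max}\ge\sigma_{\max}/n$.

\medskip\noindent\emph{The deterministic step.}
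Let $W=\Sn-(1-1/n)\Sigma_0$, and suppose that $|W_{jk}|\le\lambda$ for all $j,k$. Define $N$ by $N_{jj}=\sigma_{jj}$ and, for $j\ne k$,
\[
N_{jk}=\sigma_{jk}+\lambda\,\sgn(\sigma_{jk})\ \text{ if }\sigma_{jk}\ne0,\qquad N_{jk}=W_{jk}\ \text{ if }\sigma_{jk}=0 .
\]
Then $T(N)=\Sigma_0$, and $\Sn-N$ has at most $s+p$ nonzero entries, each of size at most $2\lambda+\sigma_{\max}/n\le3\lambda$. Put $\Delta=\Sp-\Sigma_0$ and take a KKT pair $(\Sp,\Lambda^*)$. By \eqref{thr}, and then \eqref{kkt} with $\Theta=\Sigma_0$,
\[
\|\Delta\|_F^2\le\langle\Delta,\Sn-\Lambda^*-N\rangle\le\langle\Delta,\Sn-N\rangle\le3\lambda(s+p)^{1/2}\|\Delta\|_F .
\]
So \eqref{bound} holds whenever $\max_{j,k}|W_{jk}|\le\lambda$.

\medskip\noindent\emph{Pairwise differences.}
Fix $j,k$, and for $a\ne b$ let $\xi_{ab}=(X_{aj}-X_{bj})(X_{ak}-X_{bk})/2$. Then $E\xi_{ab}=\sigma_{jk}$ and $(\Sn)_{jk}=n^{-2}\sum_{a\ne b}\xi_{ab}$. We will use
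\begin{equation}\label{xi}
W_{jk}=n^{-2}\sum_{a\ne b}(\xi_{ab}-\sigma_{jk}),\qquad
|\xi_{ab}|\le\tfrac12\bigl(X_{aj}^2+X_{ak}^2+X_{bj}^2+X_{bk}^2\bigr).
\end{equation}
Suppose that Lemma \ref{lem:pair} applies to $G_{ab}=\pm t(\xi_{ab}-\sigma_{jk})$, for both signs and all $j,k$, with $t>0$ and $t\lambda-v\ge2(M+2)u^2$. Taking $x=t\lambda$ and a union bound gives
\begin{equation}\label{union}
\Pr\bigl(\max_{j,k}|W_{jk}|>\lambda\bigr)\le2p^2e^{-(M+2)nu^2}+\Pr(\mathcal E^c)=2p^{-M}+\Pr(\mathcal E^c).
\end{equation}
It remains to choose $t$, $v$ and $\mathcal R$.

\medskip\noindent\emph{Exponential tails.}
Take $t=\eta u$, $v=2\kappa u^2$ and $\mathcal R=\mathbb R^p$. Then $t\lambda-v\ge2(M+2)u^2$ and $\mathcal E^c$ is empty. Let $Z=\pm\eta(\xi_{ab}-\sigma_{jk})$. By \eqref{xi}, the independence of $X_a$ and $X_b$, and the Cauchy--Schwarz inequality,
\[
Ee^{|Z|}\le K_1^2e^{\eta\sigma_{\max}}=\kappa^2,\qquad\text{and so}\qquad Ee^{|Z|/2}\le\kappa .
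\]
In the exponential series use $y^3/6\le y^2/6+y^4/24$, which is $y^2(y-2)^2\ge0$. Since $u\le1$ and $\sup_zz^2e^{-|z|/2}=16/e^2<3$, this gives
\[
e^{uZ}\le1+uZ+\tfrac23u^2Z^2+2u^4e^{|Z|}\le1+uZ+2u^2e^{|Z|/2}+2u^4e^{|Z|}.
\]
As $EZ=0$, we get $Ee^{uZ}\le1+v+v^2/2\le e^v$. Now \eqref{union} proves (i).

\medskip\noindent\emph{Polynomial tails.}
Take $t=u$, $v=4(K_2+1)u^2$ and $\mathcal R=\{z\in\mathbb R^p:\max_jz_j^2\le1/(2u)\}$. Again $t\lambda-v\ge2(M+2)u^2$. By \eqref{xi}, $u|\xi_{ab}|\le1$ when $X_a,X_b\in\mathcal R$, and $E\xi_{ab}^2\le4\max_{i,l}EX_{il}^4\le4(K_2+1)$. The inequality $e^y\mathbf 1_{\{|y|\le1\}}\le1+y+y^2$ holds for every real $y$, because the right side is always positive. Hence
\[
E\bigl[e^{\pm u(\xi_{ab}-\sigma_{jk})}\mathbf 1_{\{X_a,X_b\in\mathcal R\}}\bigr]
\le e^{\mp u\sigma_{jk}}(1\pm u\sigma_{jk}+v)\le e^v .
\]
So \eqref{union} applies, and Markov's inequality gives
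\[
\Pr(\mathcal E^c)\le np\,K_2(2u)^{2q}=K_2\,p\,(4\log p)^qn^{-\gamma-\delta}.
\]
This is the first bound in (ii). It implies the second when $4\log p\le(\log n)^2$. Otherwise $p\le cn^\gamma$ forces $(\log n)^2<4\log c+4\gamma\log n$. Then $n$ is bounded, so $p\le p_0$ for some $p_0=p_0(c,\gamma)$. With $C=\max(2,p_0^M)$ the second bound is then at least $1$, and it holds trivially.
\end{proof}

\end{document}
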